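\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newcommand{\Env}{\mathrm{Env}}
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\MM}{\mathrm{MM}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Recognizing 3CNF-Definable Formulas Is Triple-Exponential in Treewidth unless $\NP\subseteq\SUBEXP$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lampis, Mengel and Mitsou solved several problems from the second level of the polynomial hierarchy in time double-exponential in the treewidth by reducing them to $2$-QBF. We show that, unless $\NP\subseteq\SUBEXP$, this is impossible already for a basic $\coNP$-complete problem: deciding whether a CNF formula $\phi$ is equivalent to some 3CNF formula in the same variables. We solve this problem in time $2^{2^{O(2^k)}}|\phi|$ for treewidth $k$. Under the same assumption we exclude time $2^{2^{o(2^k)}}|\phi|^{O(1)}$, even if $k$ is the vertex cover number of the primal graph. The same question for the minimal models of $\phi$ is $\Pi_2^p$-complete, and for treewidth we prove an upper bound and a matching conditional lower bound that are quadruple-exponential. In contrast, we lower the triple-exponential bound of Lampis, Mengel and Mitsou for abduction with $\subseteq$-preferences to a double-exponential one, which answers their open question.
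\end{abstract}

\section{Introduction}

Quantified Boolean formulas (QBF) with $r$ quantifier blocks can be evaluated in linear time if one accepts a tower of $r$ exponentials in the treewidth~\cite{Chen04}, and this height is conditionally optimal~\cite{LM17,FHP20}. Lampis, Mengel and Mitsou~\cite{LMM18} turned this into a method for designing algorithms. They gave treewidth-preserving reductions to $2$-QBF for problems in argumentation, abduction, circumscription and minimal unsatisfiability, and so obtained double-exponential algorithms with matching conditional lower bounds.

Their results support a rule of thumb that goes back to Marx and Mitsou~\cite{MM16}: the height of the tower tends to be the level of the problem in the polynomial hierarchy. One result of~\cite{LMM18} does not fit this rule. For abduction with $\subseteq$-preferences, which lies on the second level, their encoding has three blocks and gives a triple-exponential bound. They ask whether the third exponential can be avoided. More generally, one may ask whether $2$-QBF suffices for the natural reasoning problems on the first two levels that are fixed-parameter tractable for treewidth.

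We show that the third exponential can be avoided for abduction but, under a weak complexity assumption, not in general. Our example comes from a tool on which the reductions of~\cite{LMM18} rely. That tool converts a CNF formula of treewidth $k$ into a 3CNF formula of treewidth $O(k)$ in single-exponential time, with the help of auxiliary variables. We consider the problem of deciding whether a conversion to 3CNF \emph{without} auxiliary variables exists at all. This is the structure identification problem of Dechter and Pearl~\cite{DP92} for relations given by formulas. It lies in $\coNP$, and yet its dependence on the treewidth is triple-exponential.

The closest earlier work is that of Foucaud et al.~\cite{FGK24}, who gave the first natural problems in $\NP$ with \emph{double}-exponential lower bounds for treewidth or vertex cover. Taller towers are known for a $\Sigma_3^p$-complete choosability problem~\cite{MM16}, for QBF with more blocks~\cite{FHP20}, and for model checking with purpose-built sentences~\cite{FG04,LPSXZ26}. To our knowledge, no natural problem in $\NP$ or $\coNP$ was known to need three exponentials in the treewidth, and none on the second level was known to need four.

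Our runtime lower bounds assume $\NP\not\subseteq\SUBEXP=\bigcap_{\varepsilon>0}\mathsf{DTIME}(2^{n^\varepsilon})$. We only use the consequence that 3SAT with $n$ variables cannot be solved in time $2^{n^{o(1)}}$. This asks for much less than the Exponential Time Hypothesis used in~\cite{LMM18,FGK24}, and it is not affected by the recently reported refutations of that hypothesis, see~\cite{Molter26}.

\paragraph{Our Contributions.}
Fix $d\ge 3$, and call a set of assignments \emph{$d$-definable} if it is the set of models of a CNF formula with at most $d$ literals per clause. We determine the cost of testing $d$-definability for three kinds of input.

\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{llll}
Input & Complete for & Parameter $k$ & Dependence on $k$\\\hline
a list of assignments & $\coNP$~\cite{KS98} & length of the list & $2^{2^{\Theta(k)}}$\\
the models of a CNF & $\coNP$ & treewidth & $2^{2^{\Theta(2^k)}}$\\
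the minimal models of a CNF & $\Pi_2^p$ & treewidth & $2^{2^{2^{\Theta(2^k)}}}$
\end{tabular}
\end{center}

In each row we give an algorithm with $O$ in place of $\Theta$, and we exclude algorithms with $o$ in place of $\Theta$ unless $\NP\subseteq\SUBEXP$. In the last two rows this also determines the constant in front of $k$ at the top of the tower. The lower bound of the second row holds for 3CNF formulas with a single additional clause of size $d+1$. If long clauses are allowed, it even holds for the primal vertex cover number, a parameter for which QBF with \emph{unbounded} alternation is only double-exponential~\cite{LM17,FGHSO23}.

Under the same assumption, polynomial-time reductions from the second problem to $2$-QBF, and from the third to $3$-QBF, must increase the treewidth exponentially. We also prove an unconditional bound of this kind for encodings of the strongest $d$CNF consequence of a formula.

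Finally, we give double-exponential linear-time algorithms for $\subseteq$-relevance and $\subseteq$-necessity in abduction. With the same number of arithmetic operations we count minimal solutions and minimal unsatisfiable subsets.

\section{Preliminaries}

Throughout, $d\ge3$ is fixed and hidden constants may depend on it. We write $[n]=\{1,\ldots,n\}$, $\exp_0(x)=x$ and $\exp_{r+1}(x)=2^{\exp_r(x)}$.

\subsection{Treewidth}

We use the standard notions of tree decompositions, path decompositions and nice tree decompositions. Nice decompositions have empty bags at the root and at the leaves. For a graph with $N$ vertices and treewidth $k\ge1$, a nice decomposition of width $k$ with $O(kN)$ nodes can be found in time $2^{O(k^3)}N$~\cite{Bod96}.

The \emph{primal graph} of a CNF formula joins two variables if they share a clause. The \emph{incidence graph} joins each clause to its variables. The incidence treewidth is at most the primal treewidth plus one, and the primal treewidth is at most the pathwidth and at most the vertex cover number of the primal graph. We state our algorithms for the incidence graph and our runtime lower bounds for the primal graph, which is the stronger form in both cases.

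\begin{theorem}[\cite{Chen04}, see also~\cite{LMM18}]\label{thm:chen}
For fixed $r$, a QBF $\phi$ with $r$ quantifier blocks whose CNF matrix has primal treewidth $k$ can be evaluated in time $\exp_r(O(k))|\phi|$.
\end{theorem}

\subsection{CNF formulas and envelopes}

A \emph{relation} over a set $X$ of variables is a set $R\subseteq\{0,1\}^X$. We write $\Mod(\phi)$ for the set of models of $\phi$. The \emph{envelope} of $R$ is
\[
\Env(R)=\{a\in\{0,1\}^X\mid \text{for all } D\subseteq X \text{ with } |D|\le d \text{ there is } b\in R \text{ with } b|_D=a|_D\}.
\]
An assignment lies in $\Env(R)$ exactly if it satisfies all clauses of size at most $d$ that hold throughout $R$. So $\Env(R)$ is the smallest $d$-definable relation containing $R$, and $R$ is $d$-definable if and only if $\Env(R)\subseteq R$. For the use of such approximations in reasoning see~\cite{DP92,SK96}.

To \emph{duplicate} a variable of $R$ means to add a new variable, called a copy, that has the same value in every tuple. This does not change whether $R$ is $d$-definable: in one direction add two binary clauses expressing equality, and in the other replace the copy by the original.

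\subsection{Automata}

Our upper bounds use tree automata whose transitions may depend on the node. These are essentially the structured circuits with which Capelli and Mengel~\cite{CM19} reproved Theorem~\ref{thm:chen}.

An \emph{automaton} over $X$ has a rooted tree in which every node has at most two children. Every variable of $X$ is \emph{read} by exactly one node, and every node reads at most one variable. There is a set of states, whose size is the \emph{width}, and a subset $F$ of accepting states. Every node $t$ has a set of \emph{transitions}. A transition specifies a state for each child of $t$, a bit if $t$ reads a variable, and a state for $t$. A \emph{run} on $a\in\{0,1\}^X$ gives each node a state such that, together with the bits of $a$, every node uses one of its transitions. It is \emph{accepting} if the state of the root is in $F$. The automaton \emph{recognizes} the set of assignments with an accepting run. It is \emph{unambiguous} if no assignment has two accepting runs.

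We use the following standard operations, none of which changes the tree. A variable is quantified existentially by erasing its bit from the transitions, which keeps the width. The subset construction turns an automaton of width $w$ for $R$ into unambiguous automata of width $2^w$ for $R$ and for its complement. The product of two automata recognizes the intersection, and it is unambiguous if both factors are. These operations and the emptiness test take, per node, time polynomial in the widths involved. Accepting runs can be counted bottom-up with as many arithmetic operations.

\begin{lemma}\label{lem:cnf}
Given a CNF formula $\phi$ of incidence treewidth $k$, one can compute in time $2^{O(k^3)}|\phi|$ an automaton for $\Mod(\phi)$ of width $2^{k+1}$ with $O(k|\phi|)$ nodes.
\end{lemma}
\begin{proof}
Take a nice tree decomposition of the incidence graph. A state gives a value to every variable of the bag and marks some clauses of the bag. When a variable is introduced, its value is guessed and the clauses of the bag that it satisfies become marked. When a clause is introduced, it is marked if a variable of the bag satisfies it. At a join node the values must agree and the marks are united. A clause may be forgotten only if it is marked. A variable is read where it is forgotten, and the bit must equal the guessed value. Since a clause shares a bag with each of its variables, exactly the models of $\phi$ have a run. The state of the empty root bag is accepting.
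\end{proof}

\begin{lemma}\label{lem:env}
Given an automaton of width $w$ with $N$ nodes for a relation $R$, one can decide in time $\exp_2(O(w))N$ whether $R$ is $d$-definable.
\end{lemma}
\begin{proof}
Let $X_t$ be the set of variables read in the subtree of $t$. For an assignment $a$ and $D\subseteq X_t$, let $I_t(a,D)$ be the set of states that $t$ takes in runs of its subtree on assignments that agree with $a$ on $D$. Put
\[E_t(a)=\{(|D|,I_t(a,D))\mid D\subseteq X_t,\ |D|\le d\}.\]
There are at most $2^{(d+1)2^w}$ such sets.

The elements of $E_t(a)$ are obtained as follows. Choose a pair $(i_c,I_c)\in E_c(a)$ for each child $c$, and, if $t$ reads a variable $v$, choose whether $v\in D$. The first component is $\sum_c i_c$, plus one if $v\in D$, and it must not exceed $d$. The second component consists of the states that $t$ can take by a transition whose child states lie in the sets $I_c$ and whose bit is $a(v)$ in case $v\in D$. This is correct because different subtrees read disjoint sets of variables.

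Thus there is an automaton on the same tree whose only run on $a$ is $t\mapsto E_t(a)$. It recognizes $\Env(R)$ if we accept when every pair $(i,I)$ at the root has $I\cap F\ne\emptyset$. We intersect it with an automaton for the complement of $R$ and test for emptiness.
\end{proof}

\section{Inverse Satisfiability}

The \emph{inverse $d$-satisfiability} problem asks whether an explicitly listed relation is $d$-definable. Kavvadias and Sideri~\cite{KS98} proved that it is $\coNP$-complete. All our lower bounds rest on showing that it stays hard for relations with only logarithmically many tuples.

We need a variant of the small $k$-independent families of Kleitman and Spencer~\cite{KSp73}, also known as universal sets. In our variant, some bits of the index of a member may be prescribed as well.

\begin{lemma}\label{lem:universal}
Given $n\ge2$, one can compute in time $n^{O(1)}$ an integer $\ell$ with $2^\ell=\Theta(\log n)$ and a map $g\colon\{0,1\}^\ell\to\{0,1\}^n$ with the following property. For all $J\subseteq[\ell]$ with $|J|\le d$, all $I\subseteq[n]$ with $|I|\le 3d$ and all $\alpha\in\{0,1\}^I$, there is an $r\in\{0,1\}^\ell$ that is zero on $J$ and satisfies $g(r)|_I=\alpha$.
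\end{lemma}
\begin{proof}
Let $\ell$ be the least positive integer with $2^{\ell-4d}>d\ln(\ell+1)+3d\ln(2n+1)$. Then $2^\ell=\Theta(\log n)$. There are at most $(\ell+1)^d(2n+1)^{3d}$ triples $(J,I,\alpha)$. For a uniformly random $g$, each of them fails with probability at most $(1-2^{-3d})^{2^{\ell-d}}\le e^{-2^{\ell-4d}}$. So the expected number of failing triples is less than one.

Fix the $n2^\ell$ bits of $g$ one after another without increasing this conditional expectation. The conditional failure probability of a triple is a product of at most $2^\ell$ factors, each determined by the status of at most $3d$ bits. It can therefore be computed exactly in polynomial time. At the end no triple fails.
\end{proof}

Let $\psi$ be a 3CNF formula in the variables $p_1,\ldots,p_n$, all of which occur. We write its clauses as $C_i=l_{i,1}\lor l_{i,2}\lor l_{i,3}$, repeating literals if necessary. Take $\ell$ and $g$ from Lemma~\ref{lem:universal}. The relation $R_\psi$ has one tuple $\rho_{j,r}$ for each $j\in[d+1]$ and $r\in\{0,1\}^\ell$. Its variables and their values in $\rho_{j,r}$ are as follows.
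\begin{itemize}
\item The variables $x_1,\ldots,x_\ell$ take the values $r$.
\item The variables $p_1,\ldots,p_n$ take the values $g(r)$.
\item For $j'\in[d+1]$ and each binary string $\sigma$ of length at most $\ell$, the variable $e_{j',\sigma}$ is true exactly if $j'=j$ and $\sigma$ is a prefix of $r$. For the empty string we write $e_{j'}$.
\item For each clause $C_i$, the variable $z_{i,0}$ is true exactly if $g(r)$ falsifies $l_{i,1}\lor l_{i,2}$. For $j'\in[d+1]$, the variable $z_{i,j'}$ is true exactly if $g(r)$ falsifies $C_i$ and $j'\le j$.
\end{itemize}
So $R_\psi$ has $O(\log n)$ tuples and is computable in polynomial time. Every tuple satisfies the clause
\[K=e_1\lor\dots\lor e_{d+1},\]
which is one literal too long for a $d$CNF formula. Every tuple also satisfies, for each $i$, the 3CNF formula
\begin{align*}
\theta_i={}&(l_{i,1}\lor l_{i,2}\lor z_{i,0})\land(\neg z_{i,0}\lor l_{i,3}\lor z_{i,1})\\
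&\land\bigwedge_{j'=1}^{d}(\neg z_{i,j'}\lor e_{j'}\lor z_{i,j'+1})\land(\neg z_{i,d+1}\lor e_{d+1}).
\end{align*}
For the first two clauses this is immediate. For the others, if $z_{i,j'}$ is true in $\rho_{j,r}$, then either $j'=j$ and $e_{j'}$ is true, or $j'<j$ and $z_{i,j'+1}$ is true. Resolving on the $z$-variables shows that
\begin{equation}\label{eq:theta}
\theta_i\models C_i\lor K.
\end{equation}

\begin{lemma}\label{lem:main}
\begin{itemize}
\item[a)] Every $a\in\Env(R_\psi)$ that satisfies $K$ lies in $R_\psi$.
\item[b)] The assignments in $\Env(R_\psi)$ that falsify $K$, restricted to $p_1,\ldots,p_n$, are exactly the models of $\psi$.
\end{itemize}
In particular, $R_\psi$ is $d$-definable if and only if $\psi$ is unsatisfiable.
\end{lemma}
\begin{proof}
a) Let $a(e_j)=1$. For $|\sigma|<\ell$, the clause $\neg e_{j,\sigma}\lor e_{j,\sigma0}\lor e_{j,\sigma1}$ holds throughout $R_\psi$, so $a$ satisfies it. Hence $a(e_{j,r})=1$ for some $r$ of length $\ell$. The only tuple in which $e_{j,r}$ is true is $\rho_{j,r}$. Taking $D=\{e_{j,r},v\}$ in the definition of the envelope gives $a(v)=\rho_{j,r}(v)$ for every variable $v$.

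b) Every $a\in\Env(R_\psi)$ satisfies all $\theta_i$. If it falsifies $K$, it satisfies $\psi$ by~\eqref{eq:theta}.

Conversely, let $\alpha$ be a model of $\psi$. Extend it to $a$ by making $z_{i,0}$ true exactly if $\alpha$ falsifies $l_{i,1}\lor l_{i,2}$, and by making all remaining variables false. Then $a$ falsifies $K$. Let $D$ be a set of at most $d$ variables. There is a $j\in[d+1]$ such that $D$ contains no variable $e_{j,\sigma}$. Let $J=\{m\mid x_m\in D\}$. Let $I$ consist of the indices of the variables of $\psi$ that lie in $D$, or that occur in a clause $C_i$ for which $D$ contains one of $z_{i,0},\ldots,z_{i,d+1}$. Then $|J|\le d$ and $|I|\le3d$. Lemma~\ref{lem:universal} gives an $r$ that is zero on $J$ with $g(r)|_I=\alpha|_I$.

We check that $\rho_{j,r}$ agrees with $a$ on $D$. For the $x$-variables, the $p$-variables and the $z_{i,0}$ this is the choice of $r$. If $z_{i,j'}\in D$ with $j'\ge1$, then $g(r)$ agrees with $\alpha$ on $C_i$ and so satisfies it. Thus $z_{i,j'}$ is false in both assignments. The $e$-variables in $D$ are false in both by the choice of $j$. Hence $a\in\Env(R_\psi)$.

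The last statement follows since all tuples of $R_\psi$ satisfy $K$.
\end{proof}

\begin{theorem}
Inverse $d$-satisfiability for relations with $k$ tuples and $N$ variables can be solved in time $2^{2^k}(kN)^{O(1)}$. It cannot be solved in time $2^{2^{o(k)}}(kN)^{O(1)}$, unless $\NP\subseteq\SUBEXP$.
\end{theorem}
\begin{proof}
After removing duplicates, at most $2^k$ variables remain, and we test every assignment for membership in $\Env(R)\setminus R$. For $R_\psi$ we have $k=O(\log n)$, so by Lemma~\ref{lem:main} the faster algorithm would solve 3SAT in time $2^{n^{o(1)}}$.
\end{proof}

\section{Definability of CNF Formulas}

We come to our main problem: given a CNF formula $\phi$, is $\Mod(\phi)$ $d$-definable? A negative answer is certified by an assignment $a$ that falsifies $\phi$ together with, for each of the polynomially many sets $D$ of at most $d$ variables, a model that agrees with $a$ on $D$. So the problem is in $\coNP$. Lemmas~\ref{lem:cnf} and~\ref{lem:env} give the following upper bound.

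\begin{theorem}\label{thm:upper}
Given a CNF formula $\phi$ of incidence treewidth $k$, one can decide in time $2^{2^{O(2^k)}}|\phi|$ whether $\Mod(\phi)$ is $d$-definable.
\end{theorem}

For clauses of size two the problem is much easier. A relation is $2$-definable exactly if it is closed under coordinatewise majority~\cite{Sch78}. Three copies of the automaton of Lemma~\ref{lem:cnf} can guess three models, while a fourth runs on their majority and checks that some clause stays unmarked. Given a tree decomposition, this takes time $2^{O(k)}|\phi|$.

To match Theorem~\ref{thm:upper} also for formulas with short clauses, we describe $R_\psi$ by a formula in which every variable has its own circuit for decoding $r$. This description will be reused in Section~\ref{sec:circ}.

For each clause $C_i$, let the \emph{group} $Y_i$ consist of $z_{i,0},\ldots,z_{i,d+1}$ and a private copy of each variable of $C_i$. Order $Y=\bigcup_iY_i$ group by group, and order
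\[\Gamma=Y\times[d+1]\times\{0,1\}^\ell\times[\ell]\]
lexicographically. For $\gamma=(y,j,r,m)\in\Gamma$ we call $m$ the \emph{position} of $\gamma$. We introduce a copy $x_\gamma$ of $x_m$ and a copy $e_\gamma$ of $e_{j,r_1\ldots r_m}$. Let $e^-_\gamma$ denote $e_j$ if $m=1$ and $e_{(y,j,r,m-1)}$ otherwise. Let $W$ consist of $e_1,\ldots,e_{d+1}$, the set $Y$, and all $x_\gamma$ and $e_\gamma$.

Every variable of $R_\psi$ lies in $W$ or has a copy there. Giving every copy the value of its original therefore defines a relation $R^*_\psi$ over $W$ that arises from $R_\psi$ by duplicating and renaming variables. It is $d$-definable if and only if $\psi$ is unsatisfiable.

Let $G$ be the 3CNF formula over $W$ that consists of
\begin{enumerate}
\item $\neg e_j\lor\neg e_{j'}$ for all $j\ne j'$,
\item the formulas $\theta_i$, each written with the private copies in $Y_i$,
\item the three clauses expressing $e_\gamma\leftrightarrow(e_\gamma^-\land(x_\gamma=r_m))$, for all $\gamma=(y,j,r,m)$,
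\item $e_{(y,j,r,\ell)}\rightarrow(y=\rho_{j,r}(y))$ for all $y,j,r$, where $\rho_{j,r}(y)$ is the value of the original of $y$.
\end{enumerate}
An assignment to $W$ is \emph{coherent} if variables $x_\gamma$ of the same position have the same value. Let $\Eq$ be the 2CNF formula stating that any two variables of $W$ with the same original are equal. Its models are coherent.

\begin{lemma}\label{lem:sparse}
\begin{itemize}
\item[a)] The coherent models of $G\land K$ are exactly the tuples of $R_\psi^*$.
\item[b)] If $\psi$ is unsatisfiable, then $\Mod(G\land\Eq)=R_\psi^*$.
\item[c)] The primal graph of $G\land K$ has a path decomposition $(B_\gamma)_{\gamma\in\Gamma}$ of constant width with $x_\gamma,e_1,\ldots,e_{d+1}\in B_\gamma$ for all $\gamma$.
\end{itemize}
\end{lemma}
\begin{proof}
a) The tuples of $R^*_\psi$ satisfy $G\land K\land\Eq$ by construction. In a coherent model of $G\land K$, exactly one $e_j$ is true, and the $x_\gamma$ define one string $r\in\{0,1\}^\ell$. By item~3 and induction on $m$, the variable $e_{(y,j',r',m)}$ is true exactly if $j'=j$ and $r'_1\ldots r'_m$ is a prefix of $r$. By item~4, every $y\in Y$ has the value $\rho_{j,r}(y)$. So the model is the tuple that comes from $\rho_{j,r}$.

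b) A model of $G\land\Eq$ gives all copies of a variable of $\psi$ the same value. The resulting assignment falsifies some $C_i$, so $K$ holds by~\eqref{eq:theta}. Now apply~a).

c) For $\gamma=(y,j,r,m)$ with $y\in Y_i$, take $B_\gamma=\{e_1,\ldots,e_{d+1}\}\cup Y_i\cup\{x_\gamma,e_\gamma,e_\gamma^-\}$. Every clause lies in a bag, and every variable occurs in consecutive bags.
\end{proof}

\begin{theorem}\label{thm:lower}
Deciding whether the models of a CNF formula $\phi$ form a $d$-definable relation is $\coNP$-complete. Unless $\NP\subseteq\SUBEXP$, it cannot be done in time $2^{2^{o(2^k)}}|\phi|^{O(1)}$ in either of the following settings:
\begin{itemize}
\item[a)] $k$ is the vertex cover number of the primal graph;
\item[b)] $k$ is the primal pathwidth, and $\phi$ is a 3CNF formula with one additional clause of size $d+1$.
\end{itemize}
\end{theorem}
\begin{proof}
For a), let $Z=\{x_1,\ldots,x_\ell,e_1,\ldots,e_{d+1}\}$. Let $\phi$ state that exactly one $e_j$ is true, and let it contain the clause
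\[\bigl(e_j\land(x_1=r_1)\land\dots\land(x_\ell=r_\ell)\bigr)\rightarrow\bigl(v=\rho_{j,r}(v)\bigr)\]
for all $j$ and $r$ and all variables $v\notin Z$ of $R_\psi$. Then $\Mod(\phi)=R_\psi$, and $Z$ is a vertex cover of the primal graph.

For b), obtain $\phi$ from $G\land K$ by replacing each $x_\gamma$ of position $m$ by $x_m$. By Lemma~\ref{lem:sparse}~a), $\Mod(\phi)$ arises from $R_\psi$ by duplicating and renaming variables. Adding $x_1,\ldots,x_\ell$ to all bags of Lemma~\ref{lem:sparse}~c) gives pathwidth at most $\ell+O(1)$.

In both cases $\phi$ is computed in polynomial time, and $\Mod(\phi)$ is $d$-definable if and only if $\psi$ is unsatisfiable. This proves $\coNP$-hardness. Moreover $2^k=O(2^\ell)=O(\log n)$, so the stated runtime would be $2^{2^{o(\log n)}}n^{O(1)}\le2^{n^{o(1)}}$.
\end{proof}

\subsection{Consequences for Encodings}

Theorems~\ref{thm:chen} and~\ref{thm:lower} together show that the method of~\cite{LMM18} cannot handle definability with two quantifier blocks.

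\begin{corollary}\label{cor:qbf}
Unless $\NP\subseteq\SUBEXP$, no polynomial-time Turing reduction from $d$-definability of CNF formulas to $2$-QBF turns primal treewidth $k$ into primal treewidth $o(2^k)$.
\end{corollary}

A direct encoding would say that every assignment satisfies $\phi$ or lies outside the envelope, so it would need a $\forall\exists$-formula for the second condition. For such formulas we can drop the complexity assumption, and we need no bound on their size.

A \emph{DNNF} is a circuit of $\land$- and $\lor$-gates over literals and constants in which the inputs of each $\land$-gate mention disjoint sets of variables. Fixing variables or quantifying them existentially does not increase DNNF size~\cite{Dar01}. Bova, Capelli, Mengel and Slivovsky~\cite{BCMS} showed that for infinitely many $n$ there is a 2CNF formula in $n$ variables all of whose DNNFs have size $2^{\Omega(n)}$.

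\begin{theorem}
For infinitely many $k$ there is a CNF formula $\phi$ of size $2^{O(2^k)}$ and primal vertex cover number at most $k$ such that
\begin{itemize}
\item[a)] every DNNF for $\Env(\Mod(\phi))$ has size $2^{2^{\Omega(2^k)}}$, and
\item[b)] if $\chi$ is a CNF formula and $\forall U\exists U'\chi$ defines the complement of $\Env(\Mod(\phi))$, then $\chi$ has incidence treewidth $\Omega(2^k)$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\psi$ be one of the formulas of~\cite{BCMS}, let $\phi$ be as in the proof of Theorem~\ref{thm:lower}~a), and let $k=\ell+d+1$. Then $n=2^{\Theta(2^k)}$ and $|\phi|=n^{O(1)}$. In a DNNF for the envelope, set all $e_j$ to false and existentially quantify all remaining variables except $p_1,\ldots,p_n$. By Lemma~\ref{lem:main}~b) we get a DNNF for $\psi$. This proves~a).

For b), let $\chi$ have incidence treewidth $k'$ and put $w=2^{k'+1}$. Start from the automaton of Lemma~\ref{lem:cnf}, quantify $U'$ existentially, complement, and quantify $U$ existentially. The result recognizes the envelope and has width $2^w$. Replace each maximal subtree that reads no variable by a leaf with the same reachable states, and compose the transitions along paths that neither branch nor read. This leaves $O(|\phi|)$ nodes. One $\lor$-gate for each node and state and one $\land$-gate for each transition now give a DNNF of size $2^{O(w)}|\phi|$. Since its size is $2^{\Omega(n)}$, we have $w=\Omega(n)$, and so $k'=\Omega(2^k)$.
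\end{proof}

\section{Circumscription}\label{sec:circ}

Let the variables of a CNF formula $T$ be partitioned into sets $P,Q,Z$. Write $b<a$ if $b$ agrees with $a$ on $Q$ and the variables of $P$ that are true in $b$ form a proper subset of those true in $a$. Circumscription keeps only the models that are minimal under $<$. We denote their set by $\MM(T,P,Q,Z)$, and by $\MM(T)$ if $Q=Z=\emptyset$. Inference from this set is $\Pi_2^p$-complete~\cite{EG93} and double-exponential in the treewidth~\cite{LMM18}.

We ask whether the circumscription of $T$ can be replaced by a $d$CNF formula, that is, whether $\MM(T,P,Q,Z)$ is $d$-definable. This problem is in $\Pi_2^p$ too. A negative answer is certified by an assignment $a$, by a violated clause or a model below $a$, and by polynomially many minimal models that place $a$ in the envelope. Their minimality is a $\coNP$ condition.

\begin{theorem}
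Given a CNF formula $T$ of incidence treewidth $k$ and a partition $P,Q,Z$, one can decide in time $\exp_3(O(2^k))|T|$ whether $\MM(T,P,Q,Z)$ is $d$-definable.
\end{theorem}
\begin{proof}
Modify the automaton of Lemma~\ref{lem:cnf} as follows. On reading $a(v)$, it may use a transition for any bit $b(v)$, subject to $b(v)\le a(v)$ for $v\in P$ and $b(v)=a(v)$ for $v\in Q$. An additional bit of the state records whether $b(v)<a(v)$ for some $v\in P$ read in the subtree, and this bit must be set at the root. The new automaton has width $2^{k+2}$ and recognizes the assignments that lie above some model. Complementing it and intersecting with $\Mod(T)$ gives an automaton of width $2^{O(2^k)}$ for the minimal models. Now apply Lemma~\ref{lem:env}.
\end{proof}

For the lower bound we keep the copies $x_\gamma$ separate and let minimality enforce coherence. Checking local copies through a short address is an idea of Fichte, Hecher and Pfandler~\cite{FHP20}, and we express the check by the saturation technique of Eiter and Gottlob~\cite{EG93}. Saturation creates additional minimal models, and we have to make sure that they do not destroy definability.

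Let $G(W)$ and $N(W,U)$ be any 3CNF formulas such that every clause of $N$ has a designated literal over $U$, and let $K$ be any clause over $W$. Introduce a variable $s$ and a variable $\bar v$ for each $v\in W\cup U$. Obtain $N^+$ from $N$ by replacing each designated literal of the form $\neg u$ by $\bar u$. Let $T_0$ be the 3CNF formula
\[
G\land N^+\land\bigwedge_{v\in W}(v\leftrightarrow\neg\bar v)\land\bigwedge_{u\in U}\bigl((u\lor\bar u)\land(s\leftrightarrow(u\land\bar u))\bigr),
\]
and let $T=T_0\land(\neg s\lor K)$. For an assignment $a$ to $W$, let $\hat a$ be its extension in which $\bar v$ is the negation of $v$ for $v\in W$, and in which $s$ and all $u,\bar u$ with $u\in U$ are true. Finally, put
\[S=\{a\in\Mod(G\land K)\mid N(a,U)\text{ is unsatisfiable}\}.\]

\begin{lemma}\label{lem:sat}
We have $\MM(T)=\Mod(T_0\land\neg s)\cup\{\hat a\mid a\in S\}$. If $\MM(T)$ is $d$-definable, then so is $S$.
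\end{lemma}
\begin{proof}
If $s$ is false, every barred variable is the negation of its partner. So the models of $T$ with $s$ false correspond to the models of $G\land N$, and they are pairwise incomparable. If $s$ is true, then all $u$ and $\bar u$ are true, which satisfies $N^+$. So the models with $s$ true are the $\hat a$ with $a\in\Mod(G\land K)$.

Models that differ on $W$ are incomparable, and $\hat a$ lies above every other model that extends $a$. Hence all models with $s$ false are minimal, and a model $\hat a$ is minimal exactly if $N(a,U)$ is unsatisfiable.

Given a $d$CNF formula for $\MM(T)$, set $s$ and all $u,\bar u$ to true, and replace $\bar v$ by $\neg v$ for $v\in W$. The result defines $S$.
\end{proof}

\begin{theorem}\label{thm:circ}
Deciding whether $\MM(T)$ is $d$-definable is $\Pi_2^p$-complete. Unless $\NP\subseteq\SUBEXP$, it cannot be done in time $\exp_3(o(2^k))|T|^{O(1)}$, where $k$ is the primal pathwidth of the CNF formula $T$.
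\end{theorem}
\begin{proof}
For $\Pi_2^p$-hardness, take a formula $\forall W'\exists U\,N$ with $N$ in 3CNF and without tautological clauses. We may assume that every clause has a literal over $U$, since otherwise the formula is false. Let $W$ consist of $W'$ and new variables $e_1,\ldots,e_{d+1}$, let $K$ be the disjunction of the new variables, and let $G$ have no clauses. If the formula is true, then $S=\emptyset$ and $T_0\land\neg s$ defines $\MM(T)$. Otherwise, fixing $W'$ to a counterexample turns $S$ into $\Mod(K)$, which is not $d$-definable. Then $S$ is not $d$-definable, and by Lemma~\ref{lem:sat} neither is $\MM(T)$.

For the runtime bound, start from a 3CNF formula $\psi$ and take $W$, $G$ and $K$ from Lemma~\ref{lem:sparse}. The set $U$ consists of $\kappa=\lceil\log_2\ell\rceil$ \emph{address variables} and of variables $q_{\gamma,\beta}$ and $c_{\gamma,\beta}$ for $\gamma\in\Gamma$ and $\beta\in\{0,1\}$. For each $\beta$ and each $\gamma$, say of position $m$, the formula $N$ contains
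\begin{itemize}
\item the clause $q_{\gamma,\beta}\rightarrow(x_\gamma=\beta)$,
\item $\kappa$ binary clauses stating that, if $q_{\gamma,\beta}$ is true, the address variables spell $m-1$ in binary,
\item the clause $\neg c_{\gamma,\beta}\lor q_{\gamma,\beta}\lor c_{\gamma',\beta}$, where $\gamma'$ is the predecessor of $\gamma$, and the last literal is omitted for the first $\gamma$,
\item the unit clause $c_{\gamma,\beta}$ if $\gamma$ is the last element of $\Gamma$.
\end{itemize}
We designate the $q$-literal in the first three kinds of clauses and the only literal in the last kind.

The last two kinds can be satisfied by a choice of the $c$-variables exactly if for each $\beta$ some $q_{\gamma,\beta}$ is true. By the first two kinds, $N(a,U)$ is therefore satisfiable exactly if there are $\gamma_0$ and $\gamma_1$ of the same position with $a(x_{\gamma_0})=0$ and $a(x_{\gamma_1})=1$. In other words, it is satisfiable exactly if $a$ is not coherent. Lemma~\ref{lem:sparse}~a) gives $S=R_\psi^*$.

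If $\psi$ is satisfiable, then $R_\psi^*$ is not $d$-definable, and by Lemma~\ref{lem:sat} neither is $\MM(T)$. If $\psi$ is unsatisfiable, then $S=\Mod(G\land\Eq)$ by Lemma~\ref{lem:sparse}~b). The models of $T_0\land s$ are the $\hat a$ with $a\in\Mod(G)$, so Lemma~\ref{lem:sat} yields
\[\MM(T)=\Mod\Bigl(T_0\land\bigwedge_{C\in\Eq}(\neg s\lor C)\Bigr).\]
The formula on the right is in 3CNF, because the clauses of $\Eq$ are binary.

It remains to bound the pathwidth. To the bag $B_\gamma$ of Lemma~\ref{lem:sparse}~c) add $q_{\gamma,\beta}$, $c_{\gamma,\beta}$ and $c_{\gamma',\beta}$ for both values of $\beta$, and then add the barred partner of every variable in the bag. The bags still have constant size. Next add $s$ and the $\kappa$ address variables to all bags. No address literal was designated, so the barred partner of an address variable is adjacent only to that variable and to $s$. Each such partner gets a new bag at the end of the path, together with $s$ and the address variables. Thus $k\le\kappa+O(1)$, and $2^k=O(\ell)=O(\log\log n)$.

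The formula $T$ is computed in polynomial time. An algorithm with the stated runtime would therefore solve 3SAT in time $\exp_3(o(\log\log n))n^{O(1)}\le 2^{n^{o(1)}}$.
\end{proof}

As in Corollary~\ref{cor:qbf}, it follows that, unless $\NP\subseteq\SUBEXP$, this second-level problem has no polynomial-time reduction even to $3$-QBF that turns primal treewidth $k$ into $o(2^k)$.

\section{Abduction and Minimal Unsatisfiable Subsets}

An abduction problem consists of a CNF formula $T$ and two sets $H$ and $M$ of its variables. A set $S\subseteq H$, read as the conjunction of its elements, is a \emph{solution} if $T\land S$ is satisfiable and entails every variable of $M$. The problems \emph{$\subseteq$-relevance} and \emph{$\subseteq$-necessity} ask whether a given $h\in H$ lies in some, respectively every, inclusion-minimal solution. In~\cite[Section~5.1]{LMM18} both are solved in time $\exp_3(O(k))|T|$, and a double-exponential bound is left open.

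Like membership in an envelope, minimality asks for one model for each of polynomially many local conditions. Here, however, each condition is indexed by a single variable. All of them can then be checked at once by the two-pass evaluation familiar from unary queries on trees, see e.g.~\cite{FFG02}. Identifying assignments with sets, let
\[\partial R=\{S\notin R\mid S\setminus\{v\}\in R\text{ for all }v\in S\}.\]

\begin{lemma}\label{lem:border}
From an automaton of width $w$ for $R$ one can compute, in time $2^{O(w)}$ per node, an unambiguous automaton of width $4^w$ for $\partial R$ on the same tree.
\end{lemma}
\begin{proof}
Fix an input $S$. Let $I_t$ be the set of states of $t$ in runs of the subtree of $t$. Let $O_t$ be the set of states that, when placed at $t$, can be extended by transitions of the nodes outside this subtree so that the root is accepting. The set $I_t$ is determined by the bit at $t$ and the sets $I_c$ of the children. At the root $O_t=F$. For a child $c$ of $t$, the set $O_c$ is determined by $O_t$, the bit at $t$, and the set $I_{c'}$ of the sibling $c'$, if there is one. These equations have exactly one solution, because they determine first all $I_t$ bottom-up and then all $O_t$ top-down.

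Suppose that $t$ reads some $v\in S$. Neither $O_t$ nor the sets $I_c$ of the children depend on the bit at $t$. So $S\setminus\{v\}\in R$ exactly if $t$ has a transition with bit $0$, with child states in the sets $I_c$ and with its own state in $O_t$.

The states of the new automaton are the pairs $(I,O)$. Its transitions check the equations and, when the bit $1$ is read, the condition just stated. The accepting states are the pairs $(I,F)$ with $I\cap F=\emptyset$.
\end{proof}

\begin{theorem}
Let an abduction problem whose formula $T$ has incidence treewidth $k$ be given, together with sets $A,B\subseteq H$. One can decide in time $2^{O(2^k)}|T|$ whether some minimal solution contains $A$ and avoids $B$, and count these solutions with $2^{O(2^k)}|T|$ arithmetic operations. In particular, $\subseteq$-relevance and $\subseteq$-necessity can be decided in this time. The same bounds hold for the minimal unsatisfiable subsets of $T$, where $A$ and $B$ are sets of clauses.
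\end{theorem}
\begin{proof}
Let $R_1$ consist of the sets $S\subseteq H$ for which $T\land S$ has a model, and $R_2$ of those for which it has a model that falsifies a variable of $M$. Both relations are closed under subsets, and the solutions form $R_1\setminus R_2$. Hence the minimal solutions form $R_1\cap\partial R_2$.

To recognize $R_1$, take the automaton of Lemma~\ref{lem:cnf}, quantify the variables outside $H$ existentially, and allow the transitions for both bits when a $0$ is read. For $R_2$, also record in the state whether a variable of $M$ was given the value $0$. Both automata have width $O(2^k)$. The subset construction for $R_1$, Lemma~\ref{lem:border} for $R_2$ and a product give an unambiguous automaton of width $2^{O(2^k)}$ for the minimal solutions. Delete the transitions whose bits contradict $A$ or $B$, and then test for emptiness or count the accepting runs. Relevance is nonemptiness for $(A,B)=(\{h\},\emptyset)$, and necessity is emptiness for $(A,B)=(\emptyset,\{h\})$.

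The minimal unsatisfiable subsets form $\partial R$, where $R$ consists of the satisfiable sets of clauses. To recognize $R$, quantify all variables in Lemma~\ref{lem:cnf} existentially, read a bit where a clause is forgotten, and require the clause to be marked only if this bit is $1$. Then proceed as before.
\end{proof}

\section{Conclusion}

Unless $\NP\subseteq\SUBEXP$, the level of a reasoning problem in the polynomial hierarchy can underestimate its dependence on treewidth by two exponentials. This happens for CNF formulas on the first level and for circumscription on the second. For these problems, reductions to QBF that preserve treewidth need at least three and four quantifier blocks, respectively. The third exponential in the abduction algorithm of~\cite{LMM18} is of a different kind and can be removed.

The proofs suggest where the boundary lies. Asking for one model per variable costs a single exponential in the width of an automaton (Lemma~\ref{lem:border}), while asking for one model per triple of variables costs two (Lemma~\ref{lem:env} and Theorem~\ref{thm:lower}). We leave open how the bounds grow with $d$, and whether some natural problem in $\NP$ or $\coNP$ is fixed-parameter tractable for treewidth but needs four exponentials.

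\end{document}
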